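\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Separation Rank of Plane Waves in $L^p$]{Separation Rank of Plane Waves in $L^{p}$: Application to the Sine of a Sum of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Separated representations; Canonical Tensors; Real Rank; Entrywise Approximation; Complex Geodesics}

\begin{abstract}
The function $\sin(z_{1}+\dots+z_{d})$ is a sum of $d$ real separable terms and is a standard test for rank reduction in the Frobenius norm. This paper asks how the number of terms needed for a fixed accuracy depends on the norm. For every plane wave, every product probability measure, and every $1\le p\le\infty$, an explicit formula is given for the separation rank in $L^{p}$, up to $o(d)$. For the sine on $[0,2\pi]^{d}$ and finite $p$, the rank is asymptotic to $\left(\frac{2}{\pi}-\frac{4-\pi}{\pi p}\right)d$, whereas for $p=\infty$ it is asymptotic to $d$. The upper bound comes from an analytic curve in the unit ball of $L^{p}$, and the lower bound from the corresponding curves in the dual space. The result is illustrated with three examples. In particular, entrywise approximation of the order $d$ tensor of complex multiplication is shown to require $d/\sqrt{2}+o(d)$ terms.
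\end{abstract}

\maketitle

\section{Introduction}

Functions of many variables can be stored and manipulated efficiently if they are close to a separated representation \cite{BM02,BM05},
\begin{equation}
F(z_{1},\dots,z_{d})=\sum_{l=1}^{r}s_{l}\,u_{1}^{l}(z_{1})\cdots u_{d}^{l}(z_{d}),\label{eq:sep}
\end{equation}
with real factors and a small separation rank $r$. On a grid, (\ref{eq:sep}) is a canonical tensor decomposition. Such representations are usually computed by alternating least squares (ALS), and so their error is measured in the $L^{2}$, or Frobenius, norm. This choice is dictated by the algorithm. When the $z_{j}$ are random inputs of a model, one may instead care about the mean absolute error, a higher moment, or the worst case.

Reynolds, Doostan and Beylkin \cite{RDB} introduced a randomized form of ALS, and their first test is to reduce the rank of $\sin(z_{1}+\dots+z_{d})$ at a prescribed tolerance. The addition formulas give $2^{d-1}$ terms, while an identity from \cite{BM05,MM05} gives $d$. We ask what the smallest possible outcome of this test is when the tolerance is imposed in $L^{p}$.

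The exact real rank is known to be $d$; see \cite[Proposition 3.5]{Li26}, applied to the algebra $\mathbb{R}[t]/(t^{2}+1)$. Lower bounds at a fixed tolerance are more difficult because the sine has rank two over $\mathbb{C}$. All of its matrix unfoldings have rank at most two, so their singular values give no information. The difference between real and complex rank two is described in \cite{DSL08,SS17}. For larger ranks, the substitution method \cite{AFT11} and its border rank version \cite{BL16,LM17} remove terms one direction at a time, but their conclusions concern exact representations and their limits. We have not found a result in the literature that shows how the rank of the sine depends on the norm.

We solve this problem to leading order in $d$, for independent variables $z_{j}$ with arbitrary distributions $\mu_{j}$. This includes all grids and, by rescaling the variables, all frequencies. For $1\le p<\infty$ and any fixed error $0<\epsilon<1/2$, we show in Theorem~\ref{thm:main} that the rank is
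\begin{equation}
\sum_{j=1}^{d}\min_{\theta}\int\Phi_{p}(z-\theta)\,d\mu_{j}(z)+o(d),\label{eq:intro}
\end{equation}
where $\Phi_{p}$ is an explicit function made of two cosine arcs. For $p=\infty$, the integral is replaced by the supremum of $|\sin(z-\theta)|$ on the support of $\mu_{j}$. For the uniform measure on $[0,2\pi]^{d}$, the rank per direction is an affine function of $1/p$. It grows from $1-2/\pi$ at $p=1$ towards $2/\pi$, and then jumps to $1$ at $p=\infty$.

Both bounds use analytic curves through $e^{iz}$ in a unit ball. For the upper bound, we truncate the Taylor series of a tensor product of curves in $L^{p}$. For the lower bound, the same truncation in the dual space produces test functions that annihilate many terms of (\ref{eq:sep}) at once. The two bounds meet because of an identity between $\Phi_{p}$ and $\Phi_{q}$ for conjugate exponents. The lower bound requires no symmetry or smoothness of the factors and no restriction on the size of the $s_{l}$.

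Section~\ref{sec:background} fixes notation and introduces the curves. Section~\ref{sec:rank} proves the two bounds, and Section~\ref{sec:examples} evaluates them in three examples. Limitations and open questions are discussed in Section~\ref{sec:discussion}. The curves are constructed in Appendix~A.

\section{Notation and Background\label{sec:background}}

\subsection{Notation}

Throughout, $1\le p\le\infty$ and $1/p+1/q=1$. Let $\mu_{1},\dots,\mu_{d}$ be Borel probability measures on $\mathbb{R}$, and let $\mu$ be their product. For $p<\infty$, we write $\|\cdot\|_{p}$ for the norm of $L^{p}(\mu)$, while $\|\cdot\|_{\infty}$ is the supremum over the support of $\mu$. The same conventions apply to fewer variables.

A \emph{product} is a function $\prod_{j}u_{j}(z_{j})$ with bounded, real, Borel factors. For a constant phase $z_{0}\in\mathbb{R}$, we set
\[
f(z)=\sin(z_{0}+z_{1}+\dots+z_{d}),
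\]
and let $r_{p}(\epsilon)$ be the least $r$ for which a real linear combination $F$ of $r$ products satisfies $\|f-F\|_{p}<\epsilon$. For $p<\infty$, allowing all factors in $L^{p}(\mu_{j})$ gives the same number, by density. For a set $J$ of directions we write
\[
W_{J}(z)=\exp\Big(i\sum_{j\in J}z_{j}\Big),
\]
and we omit $J$ when it contains all directions under consideration.

A probability measure $\tilde{\mu}_{j}$ is called \emph{admissible} if $p<\infty$ and $\tilde{\mu}_{j}=\mu_{j}$, or if $p=\infty$ and $\tilde{\mu}_{j}$ is carried by $\supp\mu_{j}$. A product $\tilde{\mu}$ of such measures is also called admissible. It satisfies
\begin{equation}
\int|FT|\,d\tilde{\mu}\le\|F\|_{p}\,\|T\|_{L^{q}(\tilde{\mu})}.\label{eq:holder}
\end{equation}

We use two classical inequalities. By Hoeffding's inequality \cite{Hoe63}, a sum of $m$ independent random variables with values in $[0,1]$ falls at least $sm$ below its mean with probability at most $e^{-2s^{2}m}$. By Maclaurin's inequality \cite{HLP}, if $x_{1},\dots,x_{N}\ge0$ and $J$ is a uniformly random subset of $\{1,\dots,N\}$ of size $m$, then
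\begin{equation}
\mathbb{E}_{J}\prod_{j\in J}x_{j}\le\Big(\frac{1}{N}\sum_{j=1}^{N}x_{j}\Big)^{m}.\label{eq:maclaurin}
\end{equation}

\subsection{The cost of one direction}

For $1<p<\infty$, let $\Phi_{p}$ be the $\pi$-periodic function
\begin{equation}
\Phi_{p}(z)=\begin{cases}
\dfrac{1-\cos pz}{p}, & |z|\le\dfrac{\pi}{2p},\\[3mm]
1-\dfrac{1-\cos\left(q(z-\pi/2)\right)}{q}, & \left|z-\dfrac{\pi}{2}\right|\le\dfrac{\pi}{2q}.
\end{cases}\label{eq:Phi}
\end{equation}
The two intervals together cover one period. For $p=1$ we keep only the first formula, and for $p=\infty$ only the second. Thus
\[
\Phi_{1}(z)=1-|\cos z|,\qquad\Phi_{2}(z)=\sin^{2}z,\qquad\Phi_{\infty}(z)=|\sin z|.
\]
Each $\Phi_{p}$ is even, has Lipschitz constant $1$, and increases from $0$ to $1$ on $[0,\pi/2]$. Directly from (\ref{eq:Phi}),
\begin{equation}
\Phi_{p}(z)+\Phi_{q}(z-\pi/2)=1.\label{eq:duality}
\end{equation}

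\begin{defn}
For a probability measure $\nu$ on $\mathbb{R}$, set
\[
\alpha_{p}(\nu)=\min_{\theta}\int\Phi_{p}(z-\theta)\,d\nu(z)\quad(p<\infty),\qquad\alpha_{\infty}(\nu)=\min_{\theta}\sup_{z\in\supp\nu}|\sin(z-\theta)|,
\]
and let $\Lambda_{p}=\sum_{j=1}^{d}\alpha_{p}(\mu_{j})$.
\end{defn}

We have $0\le\alpha_{p}\le1$ and, for every $\theta$,
\begin{equation}
\alpha_{2}(\nu)=\frac{1}{2}\Big(1-\Big|\int e^{2iz}\,d\nu\Big|\Big)\le\int\cos^{2}(z-\theta)\,d\nu.\label{eq:alpha2}
\end{equation}

\begin{lem}
\label{lem:compare}If $\alpha_{p}(\nu)\ge s>0$, then $\alpha_{2}(\tilde{\nu})\ge s^{2}/16$ for some admissible $\tilde{\nu}$.
\end{lem}

\begin{proof}
For $|z|\le\pi/2$ we have $\Phi_{p}(z)\le|z|\le\frac{\pi}{2}|\sin z|$. Hence $\alpha_{p}(\nu)\le\frac{\pi}{2}\alpha_{2}(\nu)^{1/2}$ when $p<\infty$. When $p=\infty$, the support contains points $x,x'$ with $|\sin(x-x')|\ge s/2$. The uniform measure on these two points has $\alpha_{2}=\frac{1}{2}(1-|\cos(x-x')|)\ge s^{2}/16$.
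\end{proof}

\subsection{Analytic curves in the unit ball}

In the next definition, $C_{0}\ge1$ is an absolute constant fixed in Appendix~A.

\begin{defn}
\label{def:curve}A \emph{$p$-curve} for $\nu$ is a complex Borel function $\xi(t,z)$, defined for complex $|t|\le1$ and real $z$, with the following properties.
\begin{enumerate}
\item For $\nu$-almost every $z$ (every $z$ if $p=\infty$), the function $\xi(\cdot,z)$ is continuous on the closed unit disc and holomorphic inside it. Moreover, $\xi$ is bounded on $\{|t|\le1/2\}\times\mathbb{R}$.
\item $\|\xi(t,\cdot)\|_{p}\le1$ for $|t|=1$.
\item For real $|\tau|\le1/4$,
\[
\xi(ie^{i\tau},z)=\exp\big(iz+i\tau D(z)+R(\tau,z)\big),\qquad|D|\le C_{0},\quad|R|\le C_{0}\tau^{2}.
\]
The number $\int D\,d\nu$ is real, and $D$ itself is real if $p=\infty$.
\end{enumerate}
We call $\int D\,d\nu$ the \emph{speed} of the curve.
\end{defn}

By Cauchy's formula and property (2), every Taylor coefficient of $\xi$ at $t=0$ has $p$-norm at most $1$.

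\begin{lem}
\label{lem:curves}There is a real function $g_{p}$ with $|g_{p}|\le1$ and $g_{p}(z+\pi)=-g_{p}(z)$, which has the sign of $\cos z$ wherever $\cos z\ne0$ and is continuous if $p>1$, such that the following holds. For every $\nu$ and $\theta$ there is a $p$-curve $\xi$ for $\nu$ satisfying:
\begin{enumerate}
\item[(a)] its speed is at most $\int\Phi_{p}(z-\theta)\,d\nu$, and $D(z)=|\sin(z-\theta)|$ if $p=\infty$;
\item[(b)] for real $|t|\le1/2$, the function $\xi(t,\cdot)$ is a complex multiple of a real function;
\item[(c)] $\xi(0,z)=C\,g_{p}(z-\theta)$ for a constant $C$ with $|C|\le2$.
\end{enumerate}
\end{lem}

These curves have the form of the complex geodesics of $\ell^{p}$ balls found in \cite{Pol83,DT92}. The idea of certifying the optimality of such a curve by a second curve in the dual space is due to Lempert \cite{Lem81}. We need no theorem from these papers, since Appendix~A verifies Lemma~\ref{lem:curves} by direct computation.

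\section{Separation rank in $L^{p}$\label{sec:rank}}

All thresholds and constants in this section are independent of the measures and of the products involved.

\subsection{Truncating a product of curves}

Given $p$-curves $\xi_{j}$ for $\mu_{j}$, $j=1,\dots,n$, with associated functions $D_{j}$, write
\[
\Xi(t,z)=\prod_{j=1}^{n}\xi_{j}(t,z_{j})=\sum_{m\ge0}\Xi_{m}(z)\,t^{m}.
\]
Then $\Xi(i,\cdot)=W$. We first show that $W$ can be recovered from the coefficients whose index does not much exceed the sum of the speeds.

\begin{lem}
\label{lem:truncation}Let $\delta,\epsilon\in(0,1)$, and let $n$ be sufficiently large in terms of $p,\delta,\epsilon$. Suppose that $\xi_{j}$ has speed at most $\beta_{j}\in[0,2]$, and set $\beta=\frac{1}{n}\sum_{j}\beta_{j}$. Then there are numbers $c_{m}$ with $|c_{m}|\le1$ such that
\[
\Big\|\sum_{m<(\beta+2\delta)n}c_{m}\Xi_{m}-\rho W\Big\|_{p}\le\epsilon.
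\]
Here $\rho=1$ if $p<\infty$. If $p=\infty$, then $\rho$ is a function with values in $[0,1]$ that equals $1$ wherever $\frac{1}{n}\sum_{j}D_{j}(z_{j})\le\beta+\delta$.
\end{lem}

\begin{proof}
Fix a smooth, compactly supported $\varphi:\mathbb{R}\to[0,1]$ that equals $1$ on $[-C_{0}-2,\delta]$ and vanishes on $[2\delta,\infty)$. Write $\varphi(x)=\int\hat{\varphi}(\tau)e^{i\tau x}\,d\tau$, with $\hat{\varphi}$ integrable, and set $c_{m}=i^{m}\varphi(m/n-\beta)$. For each $z$ at which property (1) holds in all directions,
\begin{equation}
\sum_{m}c_{m}\Xi_{m}(z)=\int\hat{\varphi}(\tau)\,e^{-i\tau\beta}\,\Xi(ie^{i\tau/n},z)\,d\tau.\label{eq:filter}
\end{equation}
Indeed, this holds for $\Xi(st,z)$, $0<s<1$, by termwise integration, and we may let $s\to1$.

Let $\bar{D}(z)=\frac{1}{n}\sum_{j}D_{j}(z_{j})$. Set $\Delta=\int\bar{D}\,d\mu$ if $p<\infty$, and $\Delta=\bar{D}$ if $p=\infty$. In both cases $\Delta$ is real, and $\rho=\varphi(\Delta-\beta)$ has the stated properties. By (\ref{eq:filter}) and Minkowski's inequality, the norm to be estimated is at most
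\begin{equation}
\int|\hat{\varphi}(\tau)|\,\big\|\Xi(ie^{i\tau/n},\cdot)-e^{i\tau\Delta}W\big\|_{p}\,d\tau.\label{eq:filter-error}
\end{equation}
The norm in the integrand is at most $2$ by property (2). For $|\tau|\le n/4$, property (3) gives
\[
\Xi(ie^{i\tau/n},\cdot)=W\exp\big(i\tau\bar{D}+O(\tau^{2}/n)\big).
\]
Since $|\bar{D}|\le C_{0}$ and $\bar{D}$ has variance at most $C_{0}^{2}/n$, we have $\|\bar{D}-\Delta\|_{p}\to0$, uniformly over all curves and measures. Thus for each $\tau$ the integrand tends to zero uniformly, and dominated convergence in (\ref{eq:filter-error}) completes the proof.
\end{proof}

\begin{lem}
\label{lem:upper}Let $\delta,\epsilon\in(0,1)$. Then $r_{p}(\epsilon)\le\Lambda_{p}+\delta d$ for all sufficiently large $d$.
\end{lem}

\begin{proof}
In direction $j$, take the curve of Lemma~\ref{lem:curves} at an angle attaining $\alpha_{p}(\mu_{j})$. Apply Lemma~\ref{lem:truncation} with $n=d$, $\beta_{j}=\alpha_{p}(\mu_{j})$, and parameters $\delta/3$ and $\epsilon/2$. If $p=\infty$, then $D_{j}\le\beta_{j}$ on $\supp\mu_{j}$. Hence in all cases $\rho=1$ on $\supp\mu$, and $W$ is within $\epsilon/2$ of the complex span of $\Xi_{0},\dots,\Xi_{r-1}$, where $r=\lceil\Lambda_{p}+2\delta d/3\rceil$.

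Interpolate $\Xi(\cdot,z)$ at the real nodes $h,2h,\dots,rh$ by a polynomial of degree less than $r$. As $h\to0$, its coefficients converge to $\Xi_{0}(z),\dots,\Xi_{r-1}(z)$. The convergence is uniform in $z$, because $\Xi$ is bounded for $|t|\le1/2$. Each coefficient is a linear combination of the functions $\Xi(lh,\cdot)$, which are complex multiples of products by Lemma~\ref{lem:curves}(b). So $W$ is at distance less than $\epsilon$ from a complex linear combination of $r$ products. Multiplying by $e^{iz_{0}}$ and taking imaginary parts gives the result.
\end{proof}

\subsection{Removing a group of similar terms}

For the lower bound, we look for a function close to $W$ that integrates to zero against given products. We begin in one direction, by sorting all possible factors into finitely many classes.

\begin{lem}
\label{lem:classes}Let $\delta,\eta\in(0,1)$. There is $K=K(p,\delta,\eta)$ such that, for every $\nu$, the bounded real Borel functions can be divided into at most $K$ classes with the following property. Each class has an admissible measure $\tilde{\nu}$ and a $q$-curve $\xi$ for $\tilde{\nu}$ of speed at most $1-\alpha_{p}(\nu)+\delta$, such that for every $u$ in the class there is a bounded function $\zeta_{u}$ with
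\[
\int u\,\zeta_{u}\,d\tilde{\nu}=0,\qquad\|\zeta_{u}-\xi(0,\cdot)\|_{L^{q}(\tilde{\nu})}\le\eta.
\]
\end{lem}

\begin{proof}
First let $p<\infty$, so that $g_{q}$ is continuous. The function $\theta\mapsto\int u(z)g_{q}(z-\theta)\,d\nu$ is real and continuous, and takes opposite values at $0$ and $\pi$. It therefore vanishes at some $\theta_{u}\in[0,\pi]$. Classify $u$ by a nearest point $\theta$ to $\theta_{u}$ in a fixed finite grid. Let $\xi$ be the $q$-curve of Lemma~\ref{lem:curves} for $\nu$ and $\theta$, and set $\zeta_{u}=Cg_{q}(\cdot-\theta_{u})$, with $C$ as in part (c). If the grid is fine enough, uniform continuity gives $|\zeta_{u}-\xi(0,\cdot)|\le\eta$. By (\ref{eq:duality}), the speed is at most
\[
\int\Phi_{q}(z-\theta)\,d\nu=1-\int\Phi_{p}(z-\theta+\pi/2)\,d\nu\le1-\alpha_{p}(\nu).
\]

Now let $p=\infty$ and $\alpha=\alpha_{\infty}(\nu)$. If $\alpha\le\delta$, we use one class, with $\tilde{\nu}=\nu$, $\zeta_{u}=0$, and the curve $\xi=-ite^{iz}$ of speed $1$.

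Suppose that $\alpha>\delta$. Let $L=\lceil2\pi/\delta\rceil$ and $\theta_{k}=k\pi/L$. Choose $x_{0},\dots,x_{L}\in\supp\nu$, with $x_{L}=x_{0}$, so that $|\cos(x_{k}-\theta_{k})|\ge\alpha-\delta/2$. Then
\begin{equation}
|\cos(x-\theta)|\ge\alpha-\delta>0\quad\text{for }x\in\{x_{k},x_{k+1}\},\ \theta\in[\theta_{k},\theta_{k+1}].\label{eq:pair}
\end{equation}
The first and last of the numbers $u(x_{k})g_{1}(x_{k}-\theta_{k})$ are opposite, so two consecutive ones have a nonpositive product. By (\ref{eq:pair}), changing $\theta_{k+1}$ to $\theta_{k}$ in the second of these does not change its sign. Hence there are $k$ and $\lambda_{u}\in[0,1]$ with
\[
\int u(z)\,g_{1}(z-\theta_{k})\,d\nu_{\lambda_{u}}=0,
\]
where $\nu_{\lambda}$ places mass $\lambda$ at $x_{k}$ and mass $1-\lambda$ at $x_{k+1}$.

Classify $u$ by $k$ and by a point $\lambda$ of a fixed finite subset of $(0,1)$ with $|\lambda-\lambda_{u}|\le\eta/4$. Let $\tilde{\nu}=\nu_{\lambda}$, and let $\xi$ be the $1$-curve for $\tilde{\nu}$ and $\theta_{k}$. Its speed is at most $1-\alpha+\delta$ by (\ref{eq:pair}). The function $\zeta_{u}=\xi(0,\cdot)\,d\nu_{\lambda_{u}}/d\nu_{\lambda}$ annihilates $u$, and its distance from $\xi(0,\cdot)$ in $L^{1}(\tilde{\nu})$ is at most $4|\lambda-\lambda_{u}|\le\eta$.
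\end{proof}

\begin{lem}
\label{lem:block}Let $\delta,\epsilon\in(0,1)$. For every sufficiently large $n$ there is $K$ such that, given $\mu_{1},\dots,\mu_{n}$, the factors in each direction can be divided into at most $K$ classes with the following property. Let $U^{1},\dots,U^{k}$ be products whose factors lie in a common class in each direction, and suppose that
\[
1\le k\le\sum_{j=1}^{n}\alpha_{p}(\mu_{j})-3\delta n.
\]
Then there are an admissible $\tilde{\mu}$ and functions $\psi,\rho$ such that
\begin{equation}
\int U^{l}\psi\,d\tilde{\mu}=0\quad(1\le l\le k),\qquad\|\psi-\rho W\|_{L^{q}(\tilde{\mu})}\le\epsilon.\label{eq:block}
\end{equation}
Here $\rho=1$ if $p>1$. If $p=1$, then $0\le\rho\le1$ and $\mu\{\rho\ne1\}\le\epsilon$.
\end{lem}

\begin{proof}
Choose $\eta$ with $4^{n}((1+\eta)^{n}-1)\le\epsilon/2$, and use the classes of Lemma~\ref{lem:classes}. The common class in direction $j$ provides $\tilde{\mu}_{j}$ and a $q$-curve $\xi_{j}=\sum_{m}\xi_{j,m}t^{m}$. Apply Lemma~\ref{lem:truncation} with exponent $q$ and $\beta_{j}=1-\alpha_{p}(\mu_{j})+\delta$. Since $(\beta+2\delta)n\le n-k$, the function $\rho W$ is within $\epsilon/2$ of a sum
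\begin{equation}
\sum_{m_{1}+\dots+m_{n}<n-k}c_{m_{1}+\dots+m_{n}}\prod_{j=1}^{n}\xi_{j,m_{j}}(z_{j}),\qquad|c_{m}|\le1.\label{eq:expanded}
\end{equation}
If $q=\infty$, Chebyshev's inequality gives $\mu\{\rho\ne1\}\le C_{0}^{2}/(\delta^{2}n)$, which is at most $\epsilon$ for large $n$.

In every summand of (\ref{eq:expanded}), at least $k$ of the indices $m_{j}$ vanish. Choose $k$ such directions $j_{1},\dots,j_{k}$. For each $l$, replace $\xi_{j_{l},0}$ by $\zeta_{u}$, where $u$ is the factor of $U^{l}$ in direction $j_{l}$. The modified summand annihilates all of the $U^{l}$. Since the original factors have norm at most $1$, the summand has changed by at most $(1+\eta)^{n}-1$ in norm. There are at most $\binom{2n}{n}\le4^{n}$ summands, so the modified sum $\psi$ satisfies (\ref{eq:block}).
\end{proof}

\subsection{Removing a few arbitrary terms}

We will apply Lemma~\ref{lem:block} to about $d/n$ blocks of directions, with $n$ fixed. Simply multiplying the resulting functions $\psi$ would let their errors accumulate. Instead, we allow a small fraction of the blocks to fail, and remove their terms using a reserve of other directions. The next lemma gives a single test function on the reserve that works for every small set of remaining terms. Its proof starts with a form of the substitution method in which each step depends on the earlier ones, as in adaptive quantum measurements \cite{ABBMM}.

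\begin{lem}
\label{lem:reserve}For $a,\sigma\in(0,1)$ there are $\eta\in(0,1)$ and $c>0$ such that the following holds for all sufficiently large $d$. Let $N=\lceil\sigma d\rceil$, suppose that $\alpha_{2}(\mu_{j})\ge a$ for $j=1,\dots,N$, and let $U^{1},\dots,U^{r}$, $r\le d$, be products in these $N$ variables. Then there is a function $w$ with values in $[0,1]$ such that $\int w\,d\mu\ge1-e^{-cd}$ and
\[
\Big|\int G\,Ww\,d\mu\Big|\le e^{-cd}\|G\|_{1}
\]
for every complex linear combination $G$ of at most $\eta d$ of the products.
\end{lem}

\begin{proof}
Write $U^{l}=\prod_{j}u_{j}^{l}$. By the intermediate value theorem, there are angles $\theta_{l,j}$ with $\int u_{j}^{l}(z)\cos(z-\theta_{l,j})\,d\mu_{j}=0$. Split
\[
e^{iz_{j}}=C_{l,j}+S_{l,j},\qquad C_{l,j}=e^{i\theta_{l,j}}\cos(z_{j}-\theta_{l,j}),\quad S_{l,j}=ie^{i\theta_{l,j}}\sin(z_{j}-\theta_{l,j}).
\]
Consider pairs of sets $L\subset\{1,\dots,r\}$ and $Y\subset\{1,\dots,N\}$ with $|Y|<|L|\le\eta d$. Each set has at most $Z=(e/\eta)^{\eta d}$ possibilities. For such a pair, list $L$ in increasing order, and let $l(j)$ be its element in position $1+|\{y\in Y:y<j\}|$.

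Fix $L$ and a set $J$ of directions. Expand $W_{J}$ one direction at a time, in increasing order. At each step use the splitting for the smallest $l\in L$ whose factor $C_{l,j}$ has not yet been selected in any direction. Stop expanding a summand once every $l\in L$ has been selected. Each stopped summand annihilates all $U^{l}$, $l\in L$, upon integration over the variables in $J$. The other summands add up to
\[
\Theta_{L,J}=\sum_{Y\subset J,\ |Y|<|L|}\ \prod_{j\in Y}C_{l(j),j}\prod_{j\in J\setminus Y}S_{l(j),j}.
\]
Define a subset of $\{1,\dots,N\}$, not depending on $J$, by
\[
X_{L,Y}(z)=\{j\notin Y:\cos^{2}(z_{j}-\theta_{l(j),j})\ge a/2\}.
\]
All factors in $\Theta_{L,J}$ have modulus at most $1$, and $|S_{l(j),j}|\le e^{-a/4}$ for $j\in X_{L,Y}(z)$. Hence
\begin{equation}
|\Theta_{L,J}(z)|\le\sum_{|Y|<|L|}\exp\Big(-\frac{a}{4}\,|J\cap X_{L,Y}(z)|\Big).\label{eq:theta}
\end{equation}

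By (\ref{eq:alpha2}), the indices $j\notin Y$ belong to $X_{L,Y}(z)$ independently, each with probability at least $a/2$. If $\eta\le\sigma/4$, the mean of $|X_{L,Y}|$ is thus at least $3aN/8$. Let $V$ be the set of $z$ for which $|X_{L,Y}(z)|\ge aN/4$ for all pairs $L,Y$. Hoeffding's inequality gives
\begin{equation}
\mu(V)\ge1-Z^{2}e^{-a^{2}N/32}.\label{eq:V}
\end{equation}

Now let $J$ be a uniformly random set of $m=\lfloor aN/8\rfloor$ directions. Let $w_{J}$ be the integral of the indicator of $V$ over the variables in $J$, and set $w=\mathbb{E}_{J}w_{J}$. Then $\int w\,d\mu=\mu(V)$. Suppose that $G$ is a combination of the $U^{l}$, $l\in L$. Since $w_{J}$ does not depend on the variables in $J$,
\begin{equation}
\int G\,Ww\,d\mu=\mathbb{E}_{J}\int G\,W_{J^{c}}\,w_{J}\,\Theta_{L,J}\,d\mu.\label{eq:replace}
\end{equation}
If $w_{J}(z)\ne0$ for some $J$, then $z$ differs from a point of $V$ in at most $m$ coordinates. Consequently $|X_{L,Y}(z)|\ge aN/8$ for all $Y$. At every such $z$, (\ref{eq:theta}) and (\ref{eq:maclaurin}) give
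\[
\mathbb{E}_{J}|\Theta_{L,J}(z)|\le Z\lambda^{m},\qquad\lambda=1-\frac{a}{8}\big(1-e^{-a/4}\big)<1.
\]
Thus (\ref{eq:replace}) has modulus at most $Z\lambda^{m}\|G\|_{1}$. Since $d^{-1}\log Z\to0$ as $\eta\to0$, this estimate and (\ref{eq:V}) prove the lemma for small enough $\eta$ and $c$.
\end{proof}

\subsection{Bounding the separation rank from below}

\begin{thm}
\label{thm:test}Let $1\le p\le\infty$ and $\delta,\epsilon\in(0,1)$, and let $d$ be sufficiently large in terms of $p,\delta,\epsilon$. If $F$ is a linear combination of $r\le\Lambda_{p}-\delta d$ products, then there are an admissible $\tilde{\mu}$ and a function $v$ with values in $[0,1]$ such that
\[
\int(1-v)\,d\tilde{\mu}\le\epsilon,\qquad\Big|\int W^{2}\,d\tilde{\mu}\Big|\le\epsilon,\qquad\Big|\int F\,Wv\,d\tilde{\mu}\Big|\le\epsilon\|F\|_{p}.
\]
\end{thm}

\begin{proof}
\emph{The reserve.} Since $\Lambda_{p}\ge\delta d$, at least $\delta d/2$ directions have $\alpha_{p}(\mu_{j})\ge\delta/2$. Reserve $N=\lceil\delta d/4\rceil$ of them. Denote their variables by $y$, and all other variables by $x$. By Lemma~\ref{lem:compare}, the reserved directions have admissible measures with $\alpha_{2}(\tilde{\mu}_{j})\ge a=\delta^{2}/64$. Whatever the other measures are, (\ref{eq:alpha2}) gives $|\int W^{2}\,d\tilde{\mu}|\le(1-2a)^{N}$, which proves the second inequality.

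Apply Lemma~\ref{lem:reserve} to these measures and to the parts of the $r$ products that depend on $y$. We obtain constants $\eta,c$, depending only on $\delta$, and a function $w(y)$. Set $h=\eta/4$ and choose $\epsilon_{1}>0$ with
\begin{equation}
4\epsilon_{1}^{h/2}\le\frac{1}{2},\qquad\epsilon_{1}\le\frac{h^{3}}{32},\qquad\frac{4\epsilon_{1}}{h}\le\frac{\epsilon}{2}.\label{eq:eps1}
\end{equation}
Fix $n\ge4/\delta$ so large that $4^{1/n}\le e^{c/2}$ and Lemma~\ref{lem:block} holds with parameters $\delta/12$ and $\epsilon_{1}$. Let $K$ be the corresponding number of classes. None of these constants depends on $d$.

\emph{The blocks.} Divide the unreserved directions into $B=\lfloor(d-N)/n\rfloor$ blocks $I_{1},\dots,I_{B}$ of size $n$ and a remainder $I_{0}$. Set
\[
k_{b}=\max\Big\{0,\Big\lfloor\sum_{j\in I_{b}}\alpha_{p}(\mu_{j})-\frac{\delta n}{4}\Big\rfloor\Big\}\le n.
\]
For large $d$,
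\begin{equation}
\sum_{b=1}^{B}k_{b}\ge\Lambda_{p}-N-n-B\Big(\frac{\delta n}{4}+1\Big)\ge\Lambda_{p}-\delta d\ge r.\label{eq:capacity}
\end{equation}
We assign products to the blocks in turn. If at least $nK^{n}$ products are still unassigned when block $b$ is reached, then some $k_{b}$ of them share a class in every direction of $I_{b}$, and we assign these to the block. Otherwise the block receives none. By (\ref{eq:capacity}), fewer than $nK^{n}$ products are unassigned at the end.

For each block that has received products, Lemma~\ref{lem:block} supplies measures and functions $\psi_{b},\rho_{b}$. For the other blocks, set $\psi_{b}=W_{I_{b}}$ and $\rho_{b}=1$. In these blocks and in $I_{0}$, keep the measures $\mu_{j}$. This completes the definition of $\tilde{\mu}$, with respect to which all integrals and $q$-norms below are taken.

Let $\chi_{b}=W_{I_{b}}-\psi_{b}$. Expanding the product over the blocks gives
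\[
W(x)=\sum_{S\subset\{1,\dots,B\}}T_{S},\qquad T_{S}=W_{I_{0}}\prod_{b\in S}\chi_{b}\prod_{b\notin S}\psi_{b}.
\]
Every $\psi_{b}$ and $\chi_{b}$ has norm at most $2$, so $\sum_{S}\|T_{S}\|_{q}\le4^{B}$. Write $H=\sum_{|S|>hB}T_{S}$.

\emph{The tail.} We construct a function $\Pi(x)$ that is an average of indicator functions, each depending on at most $hB$ blocks, and satisfies
\begin{equation}
\int(1-\Pi)\,d\tilde{\mu}\le\epsilon/2,\qquad\|H\Pi\|_{q}\to0\quad\text{uniformly as }d\to\infty.\label{eq:Pi}
\end{equation}
If $p>1$, then $\|\chi_{b}\|_{q}\le\epsilon_{1}$. Hence $\|H\|_{q}\le(4\epsilon_{1}^{h})^{B}\le2^{-B}$, and we take $\Pi=1$.

If $p=1$, call block $b$ \emph{bad} at $x$ when $\rho_{b}(x)\ne1$. Draw $m=\lfloor hB\rfloor$ blocks independently and uniformly, and let $\Pi(x)$ be the probability that at most $hm/4$ of the draws are bad at $x$. Each block is bad on a set of measure at most $\epsilon_{1}$, so Markov's inequality gives $\int(1-\Pi)\,d\tilde{\mu}\le4\epsilon_{1}/h\le\epsilon/2$.

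By (\ref{eq:block}), almost everywhere $|\psi_{b}|+|\chi_{b}|\le1+2\epsilon_{1}$, and $|\chi_{b}|\le\epsilon_{1}$ unless $b$ is bad. If at most $hB/2$ blocks are bad at $x$, then every $S$ in the sum $H$ contains at least $hB/2$ blocks that are not bad. In this case $|H(x)|\le(4\epsilon_{1}^{h/2})^{B}\le2^{-B}$. If more than $hB/2$ blocks are bad, Hoeffding's inequality gives $\Pi(x)\le e^{-mh^{2}/8}$. Then, by (\ref{eq:eps1}),
\[
|H(x)|\,\Pi(x)\le(1+2\epsilon_{1})^{B}e^{-mh^{2}/8}\le e^{1-h^{3}B/16}.
\]
This proves (\ref{eq:Pi}) for $p=1$.

\emph{The test function.} Set $v=\Pi(x)w(y)$. Then $\int(1-v)\,d\tilde{\mu}\le\epsilon/2+e^{-cd}$, which gives the first inequality. For the third, let $|S|\le hB$, let $A$ be one of the indicator functions whose average is $\Pi$, and consider
\[
G(y)=\int F(x,y)\,T_{S}(x)A(x)\,d\tilde{\mu}(x).
\]
If $b\notin S$ and $A$ does not depend on block $b$, integration over $I_{b}$ removes all products assigned to that block. The number of products that remain in $G$ is therefore at most
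\[
nK^{n}+2hBn\le nK^{n}+\eta d/2\le\eta d
\]
for large $d$. Also $\|G\|_{L^{1}(\tilde{\mu})}\le\|F\|_{p}\|T_{S}\|_{q}$ by (\ref{eq:holder}). We apply the estimate of Lemma~\ref{lem:reserve} to $G$, average over $A$, and sum over $S$. Treating $H\Pi$ by (\ref{eq:holder}), we obtain
\[
\Big|\int F\,Wv\,d\tilde{\mu}\Big|\le\big(\|H\Pi\|_{q}+4^{B}e^{-cd}\big)\|F\|_{p}.
\]
Since $4^{B}\le e^{cd/2}$, the factor in parentheses tends to zero.
\end{proof}

The two bounds together give the formula announced in (\ref{eq:intro}).

\begin{thm}
\label{thm:main}Let $1\le p\le\infty$, $0<\epsilon<1/2$, and $0<\delta<1$. There is $d_{0}=d_{0}(p,\epsilon,\delta)$ such that, for all $d\ge d_{0}$, all probability measures $\mu_{1},\dots,\mu_{d}$, and all phases $z_{0}$,
\[
|r_{p}(\epsilon)-\Lambda_{p}|\le\delta d.
\]
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. Suppose that $F$ has at most $\Lambda_{p}-\delta d$ terms and $\|f-F\|_{p}<\epsilon$, so that $\|F\|_{p}\le2$. Apply Theorem~\ref{thm:test} with accuracy $\epsilon'=(1/2-\epsilon)/4$. Since
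\[
fW=\frac{1}{2i}\big(e^{iz_{0}}W^{2}-e^{-iz_{0}}\big),
\]
we have $|\int fWv\,d\tilde{\mu}|\ge1/2-2\epsilon'$. As $|Wv|\le1$, (\ref{eq:holder}) yields
\[
\|f-F\|_{p}\ge\Big|\int(f-F)Wv\,d\tilde{\mu}\Big|\ge\frac{1}{2}-4\epsilon'=\epsilon,
\]
a contradiction.
\end{proof}

\section{Examples\label{sec:examples}}

In each example, $0<\epsilon<1/2$ is fixed and $d\to\infty$.

\subsection{Sine function}

Let every $\mu_{j}$ be uniform on $[0,2\pi]$. The two intervals in (\ref{eq:Phi}) occupy fractions $1/p$ and $1/q$ of the period, and on each of them the cosine has mean $2/\pi$. For $p<\infty$, this gives
\[
\lim_{d\to\infty}\frac{r_{p}(\epsilon)}{d}=\frac{1}{q}+\Big(1-\frac{2}{\pi}\Big)\Big(\frac{1}{p^{2}}-\frac{1}{q^{2}}\Big)=\frac{2}{\pi}-\frac{4-\pi}{\pi p}.
\]
For $p=\infty$ the limit is $1$; see Table~\ref{tab:sine}. Thus the $d$-term identity is asymptotically optimal in the uniform norm, while more than a third of the rank can be saved in every $L^{p}$ with finite $p$.

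\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
norm & $p=1$ & $p=2$ & $p=4$ & $p\to\infty$ & $p=\infty$\\
\hline\hline
$\lim r_{p}(\epsilon)/d$ & $1-2/\pi$ & $1/2$ & $1/4+1/\pi$ & $2/\pi$ & $1$\\
\hline
value & $0.363$ & $0.500$ & $0.568$ & $0.637$ & $1.000$\\
\hline
\end{tabular}
\medskip
\caption{Separation rank per direction for the sine on $[0,2\pi]^{d}$.\label{tab:sine}}
\end{table}

For $1<p<\infty$, the best relative error with $r\le\Lambda_{p}-\delta d$ terms in fact tends to $1$. To see this, apply Theorem~\ref{thm:test} to the variables $kz_{j}$, where $k$ is a nonzero integer. Their distributions have the same $\alpha_{p}$. Since $\|1-v\|_{q}^{q}\le\int(1-v)\,d\mu$, we obtain $|\int FW^{k}\,d\mu|=o(1)\|F\|_{p}$.

Given $s>0$, a Fej\'er mean of a multiple of $|\sin z|^{p-1}\operatorname{sign}(\sin z)$ provides a trigonometric polynomial $T$ with no constant term, $\|T\|_{q}\le1$, and $\int T(z)\sin z\,d\mu_{1}\ge(1-s)\|f\|_{p}$. Testing $f-F$ against $T(z_{0}+\dots+z_{d})$ gives
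\[
\|f-F\|_{p}\ge(1-s)\|f\|_{p}-o(1)\|F\|_{p}.
\]
Only approximations with $\|F\|_{p}\le2$ can improve on $F=0$, so the claim follows.

\begin{rem}
\label{rem:conditioning}These ranks do not come with good conditioning. A product of unit $L^{2}$ norm has inner product at most $2^{-d/2}$ with $f$. If (\ref{eq:sep}) has normalized factors and relative $L^{2}$ error at most $1/2$, then $\int fF\,d\mu\ge1/4$ and $\|F\|_{2}^{2}\le9/8$. Hence $\sum_{l}s_{l}^{2}\ge2^{d}/(16r)$, and the Gram matrix of the products has an eigenvalue at most $18r/2^{d}$. Let $B_{k}$ be the ALS matrix, that is, the Gram matrix with direction $k$ omitted. A Hadamard product with a Gram matrix of unit diagonal cannot decrease the smallest eigenvalue \cite[Lemma 1]{RDB}. So the condition number of every $B_{k}$ is at least $2^{d}/(18r)$.
\end{rem}

\subsection{Sampled tensors}

If each variable is sampled at the points $2\pi k/M$, with $M\ge4$ even, then $\alpha_{\infty}=\cos(\pi/M)$. Approximating every entry of the resulting tensor to within $\epsilon$ therefore takes $d\cos(\pi/M)+o(d)$ terms.

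Sampling only at $0$ and $\pi/2$, with equal weights and $z_{0}=0$, gives the $2\times\dots\times2$ tensor of the real multilinear form $\operatorname{Im}(w_{1}\cdots w_{d})$ on $\mathbb{C}=\mathbb{R}^{2}$. Here
\[
\alpha_{1}=1-\max_{\theta}\frac{|\cos\theta|+|\sin\theta|}{2},\qquad\alpha_{\infty}=\min_{\theta}\max\{|\cos\theta|,|\sin\theta|\}.
\]
This tensor has exact real rank $d$, while
\[
r_{1}(\epsilon)=\Big(1-\frac{1}{\sqrt{2}}\Big)d+o(d),\qquad r_{\infty}(\epsilon)=\frac{d}{\sqrt{2}}+o(d).
\]

\subsection{Plane wave with uniform random inputs}

Consider $\sin(z_{0}+\sum_{j}\omega_{j}x_{j})$, with independent $x_{j}$ uniform on $[-1,1]$. Then $\mu_{j}$ is uniform on $[-|\omega_{j}|,|\omega_{j}|]$, and
\[
r_{\infty}(\epsilon)=\sum_{j=1}^{d}\sin\big(\min\{|\omega_{j}|,\pi/2\}\big)+o(d).
\]
If $p<\infty$ and $0<|\omega_{j}|\le\pi/(2p)$ for all $j$, the minimum defining $\alpha_{p}$ is attained at $\theta=0$, because $\Phi_{p}$ is even and increasing on $[0,\pi/2]$. Hence
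\[
r_{p}(\epsilon)=\frac{1}{p}\sum_{j=1}^{d}\Big(1-\frac{\sin p\omega_{j}}{p\omega_{j}}\Big)+o(d).
\]
For $\omega_{j}=1/2$, the ranks per direction in $L^{1}$, $L^{2}$ and $L^{\infty}$ tend to approximately $0.041$, $0.079$ and $0.479$. In this example, uniform accuracy costs about six times as many terms as mean square accuracy.

\section{Discussion and conclusions\label{sec:discussion}}

The real separation rank of a plane wave is, up to $o(d)$, a sum of explicit one-dimensional quantities. The leading term does not depend on the tolerance in the range $0<\epsilon<1/2$, but it depends substantially on the norm. A single truncation lemma, applied in $L^{p}$ and in $L^{q}$, accounts for both the construction and its optimality.

The result is asymptotic. The sorting of terms into classes makes $d_{0}$ very large, so Theorem~\ref{thm:main} gives no information about the experiment with $d=5$ in \cite{RDB}. Nor does it identify the leading term when $\Lambda_{p}=o(d)$. It would be useful to know whether the remainder can be improved to $O(1+\sqrt{\Lambda_{p}})$. Also, as Remark~\ref{rem:conditioning} shows, short representations of the sine involve exponentially large cancellation, so the ranks found here are limits for exact arithmetic.

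Another question concerns sums of several plane waves. Approximating each wave separately gives an upper bound. We do not know when different waves can share terms.

\section{Appendix~A}

We prove Lemma~\ref{lem:curves}.

\begin{proof}
For $|\vartheta|\le\pi/4$, set
\[
P_{\vartheta}(t)=\cos\vartheta+t\sin\vartheta,\qquad M_{\vartheta}(t)=\frac{\sin\vartheta+t\cos\vartheta}{\cos\vartheta+t\sin\vartheta},
\]
where $M_{\pm\pi/4}=\pm1$. The function $P_{\vartheta}$ has positive real part in the open unit disc. Its principal power $P_{\vartheta}^{2/p}$, taken to be $1$ if $p=\infty$, is holomorphic there and continuous on the closed disc. The same is true of $M_{\vartheta}$. On the unit circle,
\begin{equation}
|M_{\vartheta}(t)|=1,\qquad|P_{\vartheta}(t)|^{2}=1+\sin2\vartheta\,\operatorname{Re}t.\label{eq:circle}
\end{equation}
At $t=i$,
\begin{equation}
P_{\vartheta}=e^{i\vartheta},\quad M_{\vartheta}=e^{i(\pi/2-2\vartheta)},\quad\frac{tP_{\vartheta}'}{P_{\vartheta}}=\frac{1-e^{-2i\vartheta}}{2},\quad\frac{tM_{\vartheta}'}{M_{\vartheta}}=\cos2\vartheta.\label{eq:at-i}
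\end{equation}

Define $\gamma(t,z)$ and $\vartheta=\vartheta(z)$ by
\begin{align*}
\gamma & =P_{\vartheta}^{2/p}, & \vartheta & =\frac{pz}{2}, &  & \text{for }-\frac{\pi}{2p}\le z<\frac{\pi}{2p},\\
\gamma & =P_{\vartheta}^{2/p}M_{\vartheta}, & \vartheta & =\frac{q}{2}\Big(\frac{\pi}{2}-z\Big), &  & \text{for }\frac{\pi}{2p}\le z<\pi-\frac{\pi}{2p}.
\end{align*}
One of the intervals is empty when $p=1$ or $p=\infty$. Extend these functions by $\vartheta(z+\pi)=\vartheta(z)$ and $\gamma(t,z+\pi)=-\gamma(t,z)$. From (\ref{eq:at-i}) and (\ref{eq:Phi}), on both intervals,
\begin{equation}
\gamma(i,z)=e^{iz},\qquad\frac{t\,\partial_{t}\gamma}{\gamma}\Big|_{t=i}=\Phi_{p}(z)+\frac{i}{p}\sin2\vartheta(z).\label{eq:gamma}
\end{equation}

Let $g_{p}=\gamma(0,\cdot)$. It equals $(\cos\vartheta)^{2/p}$ on the first interval and $(\cos\vartheta)^{2/p}\tan\vartheta$ on the second. Hence $|g_{p}|\le1$, and $g_{p}$ has the sign of $\cos z$ where the latter is nonzero. If $p>1$, the second interval is nonempty, and $g_{p}$ runs across it from $2^{-1/p}$ to $-2^{-1/p}$. These values match the adjacent pieces, so $g_{p}$ is continuous.

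Given $\nu$ and $\theta$, define $\vartheta_{0}\in[-\pi/4,\pi/4]$ by $\sin2\vartheta_{0}=\int\sin\big(2\vartheta(z-\theta)\big)\,d\nu(z)$, and set
\[
\xi(t,z)=e^{i(\theta+2\vartheta_{0}/p)}\,\frac{\gamma(t,z-\theta)}{P_{\vartheta_{0}}(t)^{2/p}}.
\]
The denominator has no zero in the closed disc unless $p<\infty$ and $|\vartheta_{0}|=\pi/4$. In that case it vanishes at one of the points $t=\pm1$, but $\vartheta(z-\theta)=\vartheta_{0}$ for $\nu$-almost every $z$. For these $z$ the quotient is constant in $t$, so we define it at the exceptional point by its value at $t=0$. For $|t|\le1/2$ we have $|\gamma|\le2$ and $|P_{\vartheta_{0}}|^{2}\ge1/8$. This proves property (1) of Definition~\ref{def:curve}.

Property (2) follows from (\ref{eq:circle}). For $p=\infty$ it is immediate, and for $p<\infty$ and $|t|=1$,
\[
\int|\gamma(t,z-\theta)|^{p}\,d\nu=1+\sin2\vartheta_{0}\,\operatorname{Re}t=|P_{\vartheta_{0}}(t)|^{2}.
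\]

On the disc $|t-i|\le1/2$, each linear function occurring in $\xi$ stays within $1/2$ of its value at $i$, which has modulus one. So $\log(\xi(t,z)/\xi(i,z))$ extends holomorphically to this disc and is bounded by an absolute constant. Cauchy's estimates give the expansion in property (3) with an absolute $C_{0}$. By (\ref{eq:at-i}) and (\ref{eq:gamma}), $\xi(i,z)=e^{iz}$ and
\[
D(z)=\Phi_{p}(z-\theta)-\frac{1-\cos2\vartheta_{0}}{p}+\frac{i}{p}\Big(\sin\big(2\vartheta(z-\theta)\big)-\sin2\vartheta_{0}\Big).
\]
The imaginary part has mean zero, and the middle term is nonpositive. Both vanish when $p=\infty$. This completes property (3) and proves (a). Part (b) holds because $\gamma$ and $P_{\vartheta_{0}}^{2/p}$ are real for real $t$. Part (c) holds with $|C|=(\cos\vartheta_{0})^{-2/p}\le2$.
\end{proof}

\end{document}
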